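# Approximating Cluster Fusion Estimators of Multiple Precision Matrices: A Cube Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely the cluster fusion estimators of Price, Molstad and Sherwood can be approximated in polynomial time. These estimators cluster several precision matrices while estimating them, using a ridge or lasso penalty with weight $\lambda_1$ and a $k$-means penalty with weight $\lambda_2$. Let $\kappa=1+2\lambda_2/\lambda_1$, and fix the number of clusters $Q\ge2$. For the ridge estimator with comparable class sizes, the best polynomial time approximation ratio is $\kappa^{1/3+o(1)}$ unless P = NP. We give an algorithm with ratio $O(Q\kappa^{1/3}\log^4 2\kappa)$, whatever the dimension, the number of classes and the conditioning of the data, and we prove that ratio $\kappa^{1/3-\eta}$ is NP-hard for every $\eta>0$. The existing alternating algorithm can lose a factor of order $\kappa$. The two penalties also differ sharply. At fixed tuning parameters the ridge estimator has a polynomial time approximation scheme, while the sparse estimator is NP-hard to approximate within any polynomial in the dimension and the number of classes.

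## 1 Introduction

When the same $p$ variables are recorded in several classes, discriminant analysis and graphical modeling both call for one precision matrix per class. Fusion penalties share information by pulling these matrices together (Danaher et al., 2014; Price et al., 2015). If only some classes are alike, one must also decide which classes to fuse.

Let class $c\in\mathcal C=\{1,\dots,C\}$ have sample size $n_c$ and sample covariance matrix $S_c$. Price, Molstad and Sherwood (2020) proposed to minimize

$$
\sum_{c\in\mathcal C}f_c(\Omega_c)+\frac{\lambda_2}{2}\sum_{q=1}^Q\frac1{|D_q|}\sum_{c,m\in D_q}\|\Omega_c-\Omega_m\|_F^2 \tag{1}
$$

over positive definite $\Omega_1,\dots,\Omega_C$ and partitions $(D_1,\dots,D_Q)$ of $\mathcal C$, where

$$
f_c(\Omega)=n_c\{\operatorname{tr}(S_c\Omega)-\log\det\Omega\}+\lambda_1\operatorname{pen}(\Omega).
$$

The choice $\operatorname{pen}(\Omega)=\|\Omega\|_F^2/2$ gives *cluster ridge fusion* (CRF). The choice $\operatorname{pen}(\Omega)=\|\Omega\|_1=\sum_{j,k}|\Omega_{jk}|$ gives the *precision cluster elastic net* (PCEN). The cluster penalty originates in regression (Witten et al., 2014; Price and Sherwood, 2018). It offers an alternative to clustering first and estimating afterwards, as done by Saegusa and Shojaie (2016).

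Price et al. (2020) compute both estimators by alternating between $k$-means and a convex problem, and they prove linear convergence of a subroutine for the convex step. This leaves open how close any efficient algorithm can come to the global minimum of (1). The analogy with $k$-means suggests a favorable answer. Although $k$-means is NP-hard (Aloise et al., 2009), for fixed $Q$ it can be approximated within any factor $1+\epsilon$ (Kumar et al., 2004).

The closest guarantee we know is due to Ding et al. (2024), who study clustering with smooth, strongly convex losses. Applied to CRF, their seeding method has expected ratio $O(\kappa^2\log Q)$, where

$$
\kappa=1+2\lambda_2/\lambda_1 .
$$

Running $k$-means on the separate ridge estimates improves this to order $\kappa$; see Section 2.2. In related work, Ackermann et al. (2010) give approximation schemes for Bregman divergences that are comparable to a quadratic form, and Ackermann et al. (2011) prove NP-hardness of Bregman clustering. Chaudhuri and McGregor (2008) obtain a logarithmic ratio for Kullback–Leibler clustering of discrete distributions. Hao et al. (2018) give statistical guarantees for an EM-type algorithm for mixtures of graphical models. None of these treats the partial fusion in (1).

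In this article, we show that the correct dependence for CRF is the cube root of $\kappa$. Theorem 1 gives an algorithm, and Theorem 2 shows that its exponent cannot be lowered, even with two clusters. Theorem 3 shows that PCEN admits no guarantee depending only on the tuning parameters. The results are worst-case statements about the objective function. All proofs are in the Appendix.

## 2 Approximation with cluster fusion penalties

### 2.1 The excess objective

Throughout, $\lambda_1,\lambda_2>0$ and $2\le Q\le C$. We write $\|\cdot\|_2$ for the spectral norm, and $a\lesssim b$ if $a$ is at most an absolute constant times $b$.

Let $\hat\Omega_c$ be the separate estimate for class $c$, that is, the minimizer of $f_c$. For symmetric $M$ define

$$
h_c(M)=\min_{\Omega\succ0}\left\{f_c(\Omega)-f_c(\hat\Omega_c)+\lambda_2\|\Omega-M\|_F^2\right\}.
$$

The fusion penalty for cluster $q$ equals $\lambda_2\min_M\sum_{c\in D_q}\|\Omega_c-M\|_F^2$. Hence the minimum of (1) for a given partition is $\sum_cf_c(\hat\Omega_c)$ plus the *excess*

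$$
E(D_1,\dots,D_Q)=\sum_{q=1}^Q\min_{M_q}\sum_{c\in D_q}h_c(M_q). \tag{2}
$$

The optimal *centers* $M_q$ are averages of positive definite matrices. Conversely, given any centers, assigning each class to its best center yields a partition with excess at most $\sum_c\min_qh_c(M_q)$. Empty clusters can be filled by splitting others, which cannot increase (2).

Let $E^*$ be the least excess. An algorithm has *ratio* $r$ if it always returns a partition with $E\le rE^*$. Some baseline must be subtracted, since a log-likelihood is defined only up to an additive constant. Ours is the one used by Ding et al. (2024), and $E/\lambda_2$ tends to the usual $k$-means cost of the $\hat\Omega_c$ as $\lambda_2\to0$.

The input consists of the $n_c$ and rational $S_c,\lambda_1,\lambda_2$. Because the $\hat\Omega_c$ may be irrational, we allow an additional additive error $\tau$, at a cost polynomial in $\log(1/\tau)$. Our hardness results hold under this convention too.

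### 2.2 Existing algorithms

For CRF, $h_c$ is the Moreau envelope of a $\lambda_1$-strongly convex function. It therefore has a $2\lambda_2$-Lipschitz gradient and is $(2\lambda_2/\kappa)$-strongly convex. In particular,

$$
\kappa^{-1}\lambda_2\|M-\hat\Omega_c\|_F^2\le h_c(M)\le\lambda_2\|M-\hat\Omega_c\|_F^2 .
$$

Thus the *two-step method*, which takes an optimal $k$-means partition of the $\hat\Omega_c$, has ratio $\kappa$. This order is attained, and alternation does not improve it.

**Proposition 1.** *Let $p=Q=2$ and $C=4$. For all large $\kappa$ there is a CRF instance, with equal sample sizes and $E^*>0$, on which both the two-step method and the alternating algorithm of Price et al. (2020) return $E\gtrsim\kappa E^*$. This holds with every step solved exactly.*

When $\kappa$ is fixed, enumeration removes the loss. The next result combines the sampling idea of Inaba et al. (1994) with a standard stability argument (Shalev-Shwartz and Ben-David, 2014, Chapter 13).

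**Proposition 2.** *For each integer $m\ge1$, CRF can be solved with ratio $(1+\kappa/m)^2$ in time $C^{Qm}$ times a polynomial in $m$ and the input length.*

For fixed $Q,\lambda_1,\lambda_2$ this is an approximation scheme. Its exponent grows with $\kappa$, so strong fusion requires a different method.

## 3 Computation

### 3.1 Overview

This section concerns CRF. Put $L=(\lambda_2/\lambda_1)^{1/2}$. We assume $L\ge2$, since otherwise Proposition 2 with $m=1$ gives a constant ratio. Let

$$
B(\Omega,X)=\operatorname{tr}(\Omega X^{-1})-\log\det(\Omega X^{-1})-p .
$$

The equation $\nabla f_c(\hat\Omega_c)=0$ gives

$$
S_c=\hat\Omega_c^{-1}-\frac{\lambda_1}{n_c}\hat\Omega_c,\qquad f_c(\Omega)-f_c(\hat\Omega_c)=n_cB(\Omega,\hat\Omega_c)+\frac{\lambda_1}2\|\Omega-\hat\Omega_c\|_F^2. \tag{3}
$$

Change units by multiplying all precision matrices and centers by $(\lambda_2/n_{\max})^{1/2}$, where $n_{\max}=\max_c n_c$. Write $X_c$ for $\hat\Omega_c$ in the new units. Since $S_c\succeq0$, equation (3) gives $0\prec X_c\preceq LI$, and

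$$
h_c(M)=\min_{\Omega\succ0}\Big\{n_cB(\Omega,X_c)+\frac{n_{\max}}{2L^2}\|\Omega-X_c\|_F^2+n_{\max}\|\Omega-M\|_F^2\Big\}.
$$

We first compare this with a loss that has no tuning parameters,

$$
h(X,M)=\min_{\Omega\succ0}\{B(\Omega,X)+\|\Omega-M\|_F^2\}.
$$

**Lemma 1.** *For every symmetric $M$, $h_c(M)\ge n_{\min}h(X_c,M)$. If $M\preceq LI$, then $h_c(M)\le4n_{\max}h(X_c,M)$.*

In $k$-means, a typical member of a cluster is a good center. Here it may not be, because a few classes with very small precision in some direction can make any center that is large in that direction expensive. Our algorithm starts from a typical member, the *anchor*, and deletes a subspace from it. A convex program decides which classes take part in choosing the subspace.

### 3.2 Cluster ridge fusion algorithm

Let $J=\lfloor\log_2(1+L)\rfloor+1$. For $0\preceq A\preceq LI$ and $j=0,\dots,J-1$, let $\Pi_j(A)$ be the spectral projection of $I+A$ for the interval $[2^j,2^{j+1})$. These projections sum to $I$. Define

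$$
w_j(x)=(1+x^2+2^jx)^{-1/2},\qquad \chi_j(x)=1(1+x\le2^{j-1}),
$$

and apply these functions to symmetric matrices through their eigenvalues. For $0\prec X\preceq LI$, set

$$
Y_j(X,A)=w_j(X)(A-X)\Pi_j(A),\qquad T_j(X,A)=2^jw_j(X)\chi_j(X)\Pi_j(A),
$$

$$
R(X,A)=\sum_{j=0}^{J-1}\left(Y_j^TY_j+T_j^TT_j\right).
$$

The matrix $R(X,A)$ is positive semidefinite and commutes with every $\Pi_j(A)$. It records the directions in which $A$ is an expensive center for $X$.

The algorithm is as follows.

1. For each choice of anchors $A_1,\dots,A_Q$ among the $X_c$, and of positive integers $N_1,\dots,N_Q$ with sum $C$:

   (a) For $D\subseteq\mathcal C$ and $\xi\in[0,1]^C$, define
   $$
   G_q(D)=\log\det\Big\{I+\frac1{N_q}\sum_{c\in D}R(X_c,A_q)\Big\},\qquad \hat G_q(\xi)=\int_0^1G_q(\{c:\xi_c\ge s\})\,ds .
   $$

   (b) Solve
   $$
   \min_{\xi\ge0}\ \sum_qN_q\hat G_q(\xi_{\cdot q})\quad\text{subject to}\quad\sum_q\xi_{cq}=1\ \text{ for all }c,\quad\sum_c\xi_{cq}=N_q\ \text{ for all }q. \tag{4}
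   $$

   (c) Put $D_q^+=\{c:\xi_{cq}\ge1/(2Q)\}$ and $\bar R_q=N_q^{-1}\sum_{c\in D_q^+}R(X_c,A_q)$. Let $P_q$ be the spectral projection of $\bar R_q$ for $[0,1]$.

   (d) Form the centers $M_q=P_qA_qP_q$, and assign each class $c$ to a center minimizing $h_c$.

2. Return the partition with the least excess among those found.

For $R\succeq0$ and $Y\succ0$, the increment $\log\det(Y+R)-\log\det Y=\log\det(I+R^{1/2}Y^{-1}R^{1/2})$ is nonnegative and decreasing in $Y$. So $G_q$ is monotone and submodular, and $\hat G_q$ is convex (Lovász, 1983). Problem (4) can therefore be solved to any additive accuracy by the ellipsoid method (Grötschel et al., 1988).

Relaxations like (4) were used for submodular cost allocation by Chekuri and Ene (2011); see Mizutani (2025) for recent bounds. The thresholding in (c) is the filtering technique of Lin and Vitter (1992). What is new here is the matrix $R$ and the two inequalities below, which connect it to (1).

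We analyze the algorithm in exact arithmetic. For finite precision, first replace each $X_c$ by a nearby matrix with a rational spectral decomposition, which makes every $R(X_c,A_q)$ rational. The analysis uses the optimality of $\xi$ and $P_q$ only through the values of (4) and of $\operatorname{tr}(I-P_q)+\operatorname{tr}(P_q\bar R_q)$, so polynomially many digits suffice.

### 3.3 Approximation analysis

The first inequality says that a class pays a bounded amount for each deleted dimension, plus the mass of $R$ on the remaining ones, up to a logarithmic factor.

**Lemma 2.** *Let $0\prec X\preceq LI$ and $0\preceq A\preceq LI$. Let $P$ be an orthogonal projection commuting with every $\Pi_j(A)$. Then*

$$
h(X,PAP)\lesssim J\left[\operatorname{tr}(I-P)+\operatorname{tr}\{PR(X,A)\}\right].
$$

The second says that if a cluster has any good center, then a typical member has few expensive directions.

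**Lemma 3.** *Let $D\subseteq\mathcal C$ have $N\ge1$ elements, let $M\succeq0$, and put $\delta=N^{-1}\sum_{c\in D}h(X_c,M)$. If $A$ is one of the $X_c$ and $h(A,M)\le\delta$, then*

$$
\log\det\Big\{I+\frac1N\sum_{c\in D}R(X_c,A)\Big\}\lesssim J^3L^{2/3}\delta .
$$

The proof of Lemma 3 adds $\theta I$ to every matrix. Closeness in $h$ then implies comparability as quadratic forms, outside $O(\delta/\theta^2)$ exceptional directions. The shift itself costs a factor $O(L\theta)$. The two losses balance at $\theta=L^{-1/3}$.

**Theorem 1.** *CRF can be solved deterministically, in time $C^{2Q}$ times a polynomial in the input length, with ratio*

$$
O\Big(\frac{n_{\max}}{n_{\min}}\;Q\,\kappa^{1/3}\log^4(2\kappa)\Big).
$$

*The implied constant is absolute.*

No assumption is made on the $S_c$. They may be singular and need not commute. We do not know whether the logarithms or the factor $n_{\max}/n_{\min}$ can be removed.

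## 4 Hardness of approximation

### 4.1 Overview

Both lower bounds start from set splitting. Given subsets of $\{1,\dots,k\}$ of size two or three, this problem asks for a two-coloring under which no subset is monochromatic. It is NP-complete (Garey and Johnson, 1979, problem SP4).

From such an instance we form one linear system $U_cy=b_c$ in $y\in\mathbb R^k$ for each class $c$. The systems are:

- for each $i$, the equation $y_i=0$, and separately the equation $y_i=1$;
- for each given subset $e$, the equation $\sum_{i\in e}y_i=1$;
- for each $r=2,\dots,Q-1$, the system $y=(r,\dots,r)^T$.

Each system has a solution $y_c\in\{0,\dots,Q-1\}^k$, which we fix. Each row of $U_c$ has Euclidean norm less than 2, and $\|b_c\|_\infty\le Q$. The next lemma is a version, with a gap, of the hardness argument of Yi et al. (2014) for mixed linear regression.

**Lemma 4.** *If the instance is splittable, there are $y^1,\dots,y^Q\in\{0,\dots,Q-1\}^k$ such that every system is solved by one of them. If it is not, then for all $y^1,\dots,y^Q\in\mathbb R^k$, some class $c$ has $\min_q\|U_cy^q-b_c\|_\infty\ge1/4$.*

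### 4.2 Cluster ridge fusion

The first row of a precision matrix encodes the regression of the first variable on the others. If that variable is measured on a much smaller scale than the rest, the fusion penalty can tie the regression coefficients together while barely constraining the covariance of the predictors. Each class can then impose its own linear system on the common coefficients. With the scales chosen correctly, this matches Theorem 1.

**Theorem 2.** *Fix $Q\ge2$ and $\eta>0$. Unless P = NP, no polynomial time algorithm for CRF has ratio $O(\kappa^{1/3-\eta})$. Nor does any have a ratio that is polynomial in $C$ and $p$ uniformly in the tuning parameters. Both statements hold with all $S_c\succ0$ and all $n_c=p+1$.*

Every positive definite matrix is the sample covariance of some $n\ge p+1$ observations, so these are legitimate inputs. Theorems 1 and 2 together identify the exponent $1/3$ for fixed $Q$ and bounded $n_{\max}/n_{\min}$.

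### 4.3 Precision cluster elastic net

By Proposition 2, hardness for CRF requires $\lambda_2/\lambda_1$ to grow. This is not so for PCEN, where the lasso penalty lets a single class force chosen entries of its center to be nearly zero.

**Theorem 3.** *Fix $Q\ge2$, rational $\lambda_1,\lambda_2>0$, and $r>0$. Unless P = NP, no polynomial time algorithm for PCEN with these tuning parameters has ratio $O\{(Cp)^r\}$. This holds with all $S_c\succ0$ and equal sample sizes bounded by a polynomial in $Cp$.*

The instances in both theorems are ill-conditioned. The theorems do not rule out good performance on data drawn from well-separated clusters.

## Appendix

### A.1 Preliminaries

Let $\phi(t)=t-1-\log t$. Elementary calculus gives

$$
\phi(t)\ge(\sqrt t-1)^2\ge\frac{(t-1)^2}{2(t+1)},\qquad 4\phi(t)\ge\min\{(t-1)^2,1\}. \tag{5}
$$

Taylor's theorem for $-\log$, applied at $a^{-1},b^{-1}$ and at $a,b$, gives

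$$
\frac{\theta^2}2\Big(\frac1a-\frac1b\Big)^2\le\phi(a/b)\le\frac{(a-b)^2}{2\theta^2}\qquad\text{for }a,b\ge\theta>0. \tag{6}
$$

We transfer scalar inequalities to matrices through eigenvector overlaps, a device familiar from Nussbaum and Szkoła (2009). Let $X$ and $M$ have orthonormal eigenpairs $(x_i,v_i)$ and $(\mu_l,u_l)$. The array $\pi_{il}=(v_i^Tu_l)^2$ is doubly stochastic, and $v_i^Tf(X)g(M)u_l=f(x_i)g(\mu_l)v_i^Tu_l$. In particular,

$$
B(M,X)=\sum_{i,l}\pi_{il}\,\phi(\mu_l/x_i),\qquad\|f(M)-f(X)\|_F^2=\sum_{i,l}\pi_{il}\{f(\mu_l)-f(x_i)\}^2. \tag{7}
$$

So a 1-Lipschitz scalar function is also 1-Lipschitz on symmetric matrices in Frobenius norm.

### A.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Take $n_c=n=\lambda_2$ and $\lambda_1=n/L^2$, with $L\ge8$. Use (3) to choose the $S_c$ so that the four separate estimates are $\operatorname{diag}(a,b)$ with $a\in\{L/2,L/2+2\}$ and $b\in\{1,2\}$. For any partition, the fitted matrices are diagonal by uniqueness and sign symmetry, so the two coordinates decouple.

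Grouping by $b$ has excess at most $2n\{\phi(1+4/L)+2/L^2\}\le20n/L^2$. Grouping by $a$ has excess at least $2n\min_m\{h(1,m)+h(2,m)\}$, which is a positive absolute constant times $n$. Also $E^*>0$, since the four estimates are distinct.

On the corners of a rectangle, 2-means separates the two ends of the longer side. The two-step method therefore groups by $a$. The alternating algorithm starts from the reciprocals of the diagonal entries of $S_c$. These are the images of $a$ and $b$ under the increasing convex map $x\mapsto x/(1-x^2/L^2)$, so its first partition also groups by $a$. Refitting leaves the first coordinates unchanged and keeps the second in $[1,2]$, identically in both clusters. The next partition is the same, and the algorithm stops. ∎

*Proof of Proposition 2.* Write $\beta=2\lambda_2$. Fix an optimal cluster with center $M^*$, and let $\bar h$ be the average of its losses $h_c$. Draw $c_1,\dots,c_{m+1}$ independently and uniformly from the cluster. Let $\hat M$ minimize $\sum_{i\le m}h_{c_i}$, let $M^+$ minimize $\sum_{i\le m+1}h_{c_i}$, and put $g=h_{c_{m+1}}$.

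The gradient of the first sum at $M^+$ is $-\nabla g(M^+)$. Strong convexity gives $\|\hat M-M^+\|_F\le\kappa\|\nabla g(M^+)\|_F/(m\beta)$. Since $g$ is nonnegative with $\beta$-Lipschitz gradient, $\|\nabla g\|_F^2\le2\beta g$, and hence

$$
g(\hat M)\le g(M^+)+\|\nabla g(M^+)\|_F\|\hat M-M^+\|_F+\tfrac\beta2\|\hat M-M^+\|_F^2\le(1+\kappa/m)^2g(M^+).
$$

Now $\mathbb Eg(\hat M)=\mathbb E\bar h(\hat M)$ by independence. By exchangeability, $\mathbb Eg(M^+)=(m+1)^{-1}\mathbb E\sum_ih_{c_i}(M^+)\le\bar h(M^*)$. So some $m$-tuple of classes gives a center within the stated factor. It remains to try every choice of $Q$ such tuples. ∎

### A.3 Proof of Lemma 1

The first inequality is immediate. For the second, let $\Omega$ attain $h(X_c,M)$. Let $x$ be an eigenvalue of $X_c$, and let $(\omega,u)$ be an eigenpair of $\Omega$. If $\omega\le2L$, then by (5),

$$
(\omega-x)^2=x(\sqrt\omega+\sqrt x)^2(\sqrt{\omega/x}-1)^2\le6L^2\phi(\omega/x).
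$$

If $\omega>2L$, then $(\omega-x)^2\le4(\omega-L)^2\le4\{u^T(\Omega-M)u\}^2$. Summing with (7) gives

$$
\|\Omega-X_c\|_F^2\le6L^2B(\Omega,X_c)+4\|\Omega-M\|_F^2 .
$$

Using this $\Omega$ in the definition of $h_c(M)$ proves the claim. ∎

### A.4 Proof of Lemma 2

We first bound $h$ by an explicit weighted norm.

**Lemma 5.** *If $0\prec X\preceq LI$ and $0\preceq M\preceq LI$, then $h(X,M)\lesssim J\Delta$, where*

$$
\Delta=\sum_j\|w_j(X)(M-X)\Pi_j(M)\|_F^2 .
$$

*Proof.* Use the notation of (7), and let $j(l)$ be the index with $2^{j(l)}\le1+\mu_l<2^{j(l)+1}$. Then

$$
\Delta=\sum_{i,l}\pi_{il}\frac{(\mu_l-x_i)^2}{1+x_i^2+2^{j(l)}x_i}.
$$

Call the pair $(i,l)$ *flat* if $x_i\le2^{-j(l)}$. On flat pairs the denominator is at most 3. On the other pairs it is at most $4x_i(x_i+\mu_l)$: use $x_i>1$ when $j(l)=0$, and $\mu_l\ge2^{j(l)-1}$ otherwise. We will charge flat pairs to the Frobenius term of $h$ and the others to $B$.

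Define

$$
H=\sum_j1(X\le2^{-j})\,\Pi_j(M),\qquad Z=HM^{1/2}-X^{1/2}H,\qquad F=M^{1/2}-Z,
$$

where $1(X\le2^{-j})$ is a spectral projection of $X$. Since $\|Hu\|\le\sum_j\|\Pi_j(M)u\|$, we have $\|H\|_2\le\sqrt J$. The entry $v_i^TZu_l$ equals $(\sqrt{\mu_l}-\sqrt{x_i})v_i^Tu_l$ on flat pairs and zero elsewhere. Hence $\|ZM^{1/2}\|_F^2\le3\Delta$ and $\|X^{1/2}Z\|_F^2\le3\Delta$. Moreover,

$$
\|ZZ^T\|_F^2=\operatorname{tr}\{Z^TZZ^T(HM^{1/2}-X^{1/2}H)\}\le\|H\|_2\|ZZ^T\|_F\big(\|ZM^{1/2}\|_F+\|X^{1/2}Z\|_F\big),
$$

so $\|ZZ^T\|_F^2\le12J\Delta$. As $M-FF^T=ZM^{1/2}+M^{1/2}Z^T-ZZ^T$, we obtain

$$
\|M-FF^T\|_F^2\lesssim J\Delta. \tag{8}
$$

The entry $v_i^T(X^{-1/2}F-I)u_l$ is zero on flat pairs and $(\sqrt{\mu_l/x_i}-1)v_i^Tu_l$ elsewhere. Since $(\sqrt{\mu/x}-1)^2\le(\mu-x)^2/\{x(x+\mu)\}$, the singular values $\sigma_i$ of $X^{-1/2}F$ satisfy

$$
\sum_i(\sigma_i-1)^2\le\|X^{-1/2}F-I\|_F^2\le4\Delta .
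$$

Define $\Omega\succ0$ by letting $X^{-1/2}\Omega X^{-1/2}$ be the matrix $X^{-1/2}FF^TX^{-1/2}$ with each eigenvalue $\sigma_i^2$ replaced by $\max\{\sigma_i^2,1/(2L)\}$. A changed eigenvalue has $\sigma_i<1/2$, so at most $16\Delta$ are changed. As $X\preceq LI$, this gives $\|\Omega-FF^T\|_F^2\le4\Delta$.

If $\sigma_i\ge1/2$, its contribution to $B(\Omega,X)$ is $\phi(\sigma_i^2)=(\sigma_i-1)^2+2\phi(\sigma_i)\le5(\sigma_i-1)^2$, by (6). Otherwise its contribution is at most $\log(2L)\le4\log(2L)(\sigma_i-1)^2$. Thus $B(\Omega,X)\lesssim J\Delta$, and (8) completes the proof. ∎

*Proof of Lemma 2.* Write $\Pi_j=\Pi_j(A)$, $P_j=P\Pi_j$, $r_j=\operatorname{tr}(\Pi_j-P_j)$ and $M=PAP=\sum_jP_jAP_j$. On the range of $P_j$, the eigenvalues of $I+M$ lie in $[2^j,2^{j+1})$. So $\Pi_j(M)=P_j$ for $j\ge1$, and $\Pi_0(M)=P_0+I-P$. Because $xw_j(x)\le1$,

$$
\Delta\le\operatorname{tr}(I-P)+\sum_j\|V_j\|_F^2,\qquad V_j=w_j(X)(M-X)P_j .
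$$

We use two expressions for $V_j$:

$$
V_j=Y_jP_j-w_j(X)(\Pi_j-P_j)AP_j,\qquad V_j=T_jP_j\,(2^{-j}AP_j)+V_j',
$$

where $V_j'=w_j(X)\{I-\chi_j(X)\}MP_j-w_j(X)XP_j$. When $\chi_j(x)=0$ we have $w_j(x)\le\sqrt2/(1+x)\le\sqrt2\cdot2^{1-j}$. Therefore $\|V_j'\|_2\le4\sqrt2+1\le7$. Also $\|2^{-j}AP_j\|_2\le2$.

Let $\Gamma$ project onto the row space of $(\Pi_j-P_j)AP_j$, which has dimension at most $r_j$. Apply the first expression to $V_j(I-\Gamma)$ and the second to $V_j\Gamma$. This gives

$$
\|V_j\|_F^2\le\|Y_jP_j\|_F^2+8\|T_jP_j\|_F^2+98r_j .
$$

Summing over $j$ yields $\Delta\lesssim\operatorname{tr}(I-P)+\operatorname{tr}\{PR(X,A)\}$, and Lemma 5 applies. ∎

### A.5 Proof of Lemma 3

For a matrix $Y$ with singular values $\sigma_i$, define

$$
\operatorname{cap}(Y)=\sum_i\min(\sigma_i^2,1)=\min_Z\{\|Y-Z\|_F^2+\operatorname{rank}Z\}.
$$

The second form shows that the cap of a sum of three matrices is at most three times the sum of their caps. Suppose $F_1$ and $F_2$ have norm at most $a_1$ and $a_2$ on subspaces of codimension $r_1$ and $r_2$. Then $F_i$ is a matrix of norm at most $a_i$ plus one of rank at most $r_i$, so

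$$
\operatorname{cap}(F_1YF_2)\le\max(1,a_1^2a_2^2)\operatorname{cap}(Y)+r_1+r_2. \tag{9}
$$

For $p\times p$ matrices $Z_c$, $c\in D$, let $[Z_c]$ be the $Np\times p$ matrix obtained by stacking the blocks $N^{-1/2}Z_c$. Put $\mathcal Y_j=[Y_j(X_c,A)]$ and $\mathcal T_j=[T_j(X_c,A)]$, so that

$$
\frac1N\sum_{c\in D}R(X_c,A)=\sum_j(\mathcal Y_j^T\mathcal Y_j+\mathcal T_j^T\mathcal T_j). \tag{10}
$$

Write $\Pi_j=\Pi_j(A)$, $\theta=L^{-1/3}$ and $\rho=L^{2/3}=\theta^{-2}=L\theta$. In this proof a prime denotes the addition of $\theta I$.

*Step 1: comparison of quadratic forms.* Let $X\succ0$ and let $\Omega$ attain $h(X,M)$. Direct expansion gives

$$
B(M',X')=B(\Omega',X')+\operatorname{tr}\{(X'^{-1}-\Omega'^{-1})(M-\Omega)\}+B(M',\Omega').
$$

By (6) and (7), the last term is at most $\rho\|M-\Omega\|_F^2/2$. The middle term is at most

$$
\frac{\theta^2}2\|X'^{-1}-\Omega'^{-1}\|_F^2+\frac\rho2\|M-\Omega\|_F^2\le B(\Omega',X')+\frac\rho2\|M-\Omega\|_F^2 .
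$$

The shift moves each ratio in (7) toward 1, so $B(\Omega',X')\le B(\Omega,X)$. Hence $B(M',X')\le2\rho\,h(X,M)$.

In particular $B(M',A')\le2\rho\delta$. With $V=N^{-1}\sum_{c\in D}X_c'^{-1}$, concavity of $\log\det$ also gives $B(M',V^{-1})\le2\rho\delta$. Since $\phi\ge1/6$ outside $[1/2,2]$, each of

$$
M'\preceq2A',\qquad M'^{-1}\preceq2A'^{-1},\qquad V\preceq2M'^{-1} \tag{11}
$$

holds, as an inequality of quadratic forms, on a subspace of codimension at most $12\rho\delta$.

*Step 2: $\operatorname{cap}(\mathcal Y_j)\lesssim\rho\delta$.* Let $\Omega$ now attain $h(A,M)$. Put $\mathcal W=[w_j(X_c)]$, and for $Z\succeq0$ put

$$
\Phi_c(Z)=w_j(X_c)(Z-X_c)(I+2^{-j}Z)^{-1/2}.
$$

Writing $A-X_c=(M-X_c)+(\Omega-M)+(A-\Omega)$ gives

$$
\mathcal Y_j=[\Phi_c(M)]\,(I+2^{-j}M)^{1/2}\Pi_j+\mathcal W(\Omega-M)\Pi_j+(\mathcal WA^{1/2})(I-A^{-1/2}\Omega A^{-1/2})(A^{1/2}\Pi_j). \tag{12}
$$

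Consider the first term. Since $(1+x^2+2^jx)(1+2^{-j}z)\ge x(x+z)$, the overlap expansion and (5) give $\|\Phi_c(Z)\|_F^2\le2B(Z,X_c)$ for $Z\succ0$. The functions $z(1+2^{-j}z)^{-1/2}$ and $(1+2^{-j}z)^{-1/2}$ are 1-Lipschitz on $[0,\infty)$, and both $w_j(x)$ and $xw_j(x)$ are at most 1. So $\Phi_c$ is 2-Lipschitz in Frobenius norm. Taking $Z$ to attain $h(X_c,M)$, we find

$$
\|\Phi_c(M)\|_F^2\le\big\{\sqrt{2B(Z,X_c)}+2\|Z-M\|_F\big\}^2\le6h(X_c,M).
$$

Thus $\|[\Phi_c(M)]\|_F^2\le6\delta$. By the first inequality in (11), $(I+2^{-j}M)^{1/2}\Pi_j$ has norm at most $\sqrt5$ on a subspace of codimension at most $12\rho\delta$. By (9), the first term of (12) has cap at most $30\delta+12\rho\delta$.

The second term has squared Frobenius norm at most $\delta$.

In the third term, the middle factor has cap at most $4B(\Omega,A)\le4\delta$, by (5). The right factor has squared norm at most $2^{j+1}$. For the left factor, the inequality $w_j(x)^2\le(\theta+2^{-j})/(x+\theta)$ gives $\mathcal W^T\mathcal W\preceq(\theta+2^{-j})V$. By the last two inequalities in (11), $\mathcal WA^{1/2}$ therefore has squared norm at most $4(\theta+2^{-j})$ on a subspace of codimension at most $24\rho\delta$. The product of the two squared norms is $8(2^j\theta+1)\le24\rho$. By (9), the third term has cap at most $120\rho\delta$. This completes Step 2.

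*Step 3: $\operatorname{cap}(\mathcal T_j)\lesssim J\operatorname{cap}(\mathcal Y_j)$.* We truncate the series solution of a Sylvester equation, in the spirit of Penzl (2000). Define the block diagonal matrices

$$
\mathcal I=\bigoplus_{c\in D}\chi_j(X_c),\qquad\mathcal X=\bigoplus_{c\in D}2^{-j}(I+X_c)\chi_j(X_c),
$$

and let $\mathcal A=2^j(I+A)^{-1}\Pi_j$. Then $\|\mathcal X\|_2\le1/2$ and $\|\mathcal A\|_2\le1$. Writing $A-X_c=(I+A)-(I+X_c)$ gives $\mathcal I\mathcal Y_j\mathcal A=\mathcal T_j-\mathcal X\mathcal T_j\mathcal A$, so

$$
\mathcal T_j=\sum_{m\ge0}\mathcal X^m\,\mathcal I\mathcal Y_j\,\mathcal A^{m+1}.
$$

Split $\mathcal Y_j=Z_0+Z_1$, where $Z_1$ carries the singular values greater than 1, and let $r=\operatorname{rank}Z_1$. Then $\operatorname{cap}(\mathcal Y_j)=\|Z_0\|_F^2+r$. Since $\|A-X_c\|_2\le L$, we have $\|Z_1\|_F\le L\sqrt r$.

The terms of the series involving $Z_1$ with $m<J$ have total rank at most $Jr$. All other terms together have Frobenius norm at most $2\|Z_0\|_F+2^{1-J}L\sqrt r\le2\|Z_0\|_F+2\sqrt r$. This completes Step 3.

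*Step 4: conclusion.* Every singular value $\sigma$ of $\mathcal Y_j$ or $\mathcal T_j$ is at most $2^J$, so $\log(1+\sigma^2)\lesssim J\min(\sigma^2,1)$. The function $R\mapsto\log\det(I+R)$ is subadditive on positive semidefinite matrices, by the increment formula in Section 3.2. Applied to (10), it is therefore at most a constant times

$$
J\sum_j\{\operatorname{cap}(\mathcal Y_j)+\operatorname{cap}(\mathcal T_j)\}\lesssim J^3\rho\delta.\qquad∎
$$

### A.6 Proof of Theorem 1

Let $(D_q^*)$ be an optimal partition, with centers $M_q^*$. Consider the pass of the algorithm in which $N_q=|D_q^*|$ and $A_q$ minimizes $h(X_c,M_q^*)$ over $c\in D_q^*$. The indicators of the $D_q^*$ are feasible for (4). By Lemmas 3 and 1, the solution $\xi$ satisfies

$$
\sum_qN_q\hat G_q(\xi_{\cdot q})\le\sum_qN_qG_q(D_q^*)\lesssim J^3L^{2/3}E^*/n_{\min}. \tag{13}
$$

Each class $c$ has $\sum_{q:\,c\in D_q^+}\xi_{cq}\ge1/2$. Using Lemma 2, together with $\sum_c\xi_{cq}=N_q$ and $\xi_{cq}\le1$, we obtain

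$$
\sum_c\min_qh(X_c,M_q)\le2\sum_q\sum_{c\in D_q^+}\xi_{cq}h(X_c,M_q)\lesssim J\sum_qN_q\{\operatorname{tr}(I-P_q)+\operatorname{tr}(P_q\bar R_q)\}.
$$

The expression in braces is the sum of $\min(s,1)$ over the eigenvalues $s$ of $\bar R_q$, so it is at most $2G_q(D_q^+)$. By monotonicity, $G_q(D_q^+)\le2Q\hat G_q(\xi_{\cdot q})$. Since $M_q\preceq LI$, Lemma 1 and (13) give

$$
E\le\sum_c\min_qh_c(M_q)\lesssim\frac{n_{\max}}{n_{\min}}\,QJ^4L^{2/3}E^* .
$$

Finally, $L^2\le\kappa$ and $J\lesssim\log(2\kappa)$, and there are at most $C^{2Q}$ passes. ∎

### A.7 Proof of Lemma 4

If $y\in\{0,1\}^k$ splits every subset, take $y$, its complement, and the vectors $(r,\dots,r)^T$ for $r=2,\dots,Q-1$. A split subset of size two or three contains exactly one element of some color, so its equation is solved.

Conversely, say that a point *serves* a system if its residual is below $1/4$ in the maximum norm, and suppose that $Q$ points serve all the systems. A point serving $y=(r,\dots,r)^T$ serves no other system. So two points must serve all the remaining ones.

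For each $i$, one of these two serves $y_i=0$ and the other serves $y_i=1$. They therefore round to complementary binary vectors, with each coordinate moving by less than $1/4$. If one of them serves the equation of a subset $e$, its rounded sum over $e$ differs from 1 by less than 1, and so equals 1. The rounded vector thus splits every subset. ∎

### A.8 Proof of Theorem 2

Let $p=k+1$ and $n_c=n=p+1$. For an integer $t\ge kQ$, take $L=2t^3$, $\lambda_2=n$ and $\lambda_1=n/L^2$. Then $\kappa=1+8t^6$, and the change of units in Section 3.1 is trivial. Every positive definite $p\times p$ matrix can be written as

$$
\Omega(s,y,K)=s\begin{pmatrix}t^3&y^T\\y&t^{-3}yy^T\end{pmatrix}+\begin{pmatrix}0&0\\0&K\end{pmatrix},\qquad s>0,\quad K\succ0 .
$$

Put $K_c=(tI+t^3U_c^TU_c)^{-1}$ and $X_c=\Omega(1,y_c,K_c)$. Then $\|X_c\|_2\le t^3+kQ^2t^{-3}+t^{-1}<L$. So $S_c=X_c^{-1}-L^{-2}X_c$ is rational and positive definite, and $\hat\Omega_c=X_c$ by (3). Block inversion gives

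$$
B\{\Omega(s,y,K),X_c\}=\phi(s)+s\|U_cy-b_c\|^2+st^{-2}\|y-y_c\|^2+B(K,K_c). \tag{14}
$$

*Splittable instances.* Take the $y^q$ of Lemma 4 and the centers $M_q=\Omega(1,y^q,0)\preceq LI$. If $y^q$ solves system $c$, then choosing $\Omega(1,y^q,K_c)$ in the definition of $h$ gives

$$
h(X_c,M_q)\le t^{-2}\|y^q-y_c\|^2+\|K_c\|_F^2\le2kQ^2t^{-2}.
$$

By Lemma 1, $E^*\le8nCkQ^2t^{-2}$.

*Other instances.* Put $\zeta=1/(20Q)$ and suppose $E^*\le n\zeta^2$. Let $y^q$ be the first column of the optimal center $M_q$, without its first entry. For $c$ in cluster $q$, Lemma 1 gives $h(X_c,M_q)\le\zeta^2$. Let $\Omega(s,y,K)$ attain this minimum. By (14) and (5),

$$
|s-1|\le2\zeta,\qquad s\|U_cy-b_c\|^2\le\zeta^2,\qquad\|sy-y^q\|\le\zeta .
$$

Hence

$$
\|U_cy^q-b_c\|_\infty\le2\|y^q-sy\|+s\|U_cy-b_c\|+|s-1|Q\le(4+2Q)\zeta<1/4 .
$$

This holds for every class, contradicting Lemma 4. So $E^*>n/(400Q^2)$.

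The two bounds differ by the factor $t^2/(3200\,CkQ^4)$. Take $t=(CkQ)^a$ for a large fixed integer $a$, so that the reduction runs in polynomial time. If $6\eta a>1$, the factor divided by $\kappa^{1/3-\eta}$ tends to infinity with the size of the instance. For large enough $a$, the factor also exceeds any given polynomial in $C$ and $p$.

The excess of a given partition can be evaluated to any accuracy by convex optimization. An algorithm with either ratio would therefore decide set splitting. ∎

### A.9 Proof of Theorem 3

We first construct an instance with common sample size $n$ and tuning parameters $(n\gamma,n\lambda)$, where $\lambda\ge1$ is arbitrary. We rescale it at the end.

Give each equation of each system two slack variables. Write the equations $U_cy+s_c^+-s_c^-=b_c$, $c\in\mathcal C$, jointly as $Uz=b$, where $z=(y,s^+,s^-)\in\mathbb R^{p-1}$. For $y\in\{0,\dots,Q-1\}^k$, let $z(y)$ be the solution with the smallest nonnegative slacks. Its entries lie in $[0,3Q]$, and its slacks for class $c$ vanish if $y$ solves system $c$. Put $z_c=z(y_c)$.

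For rational $\alpha\in(0,1]$, set

$$
K=(U^TU+\alpha I)^{-1},\qquad\gamma=\frac\alpha{2p},\qquad\epsilon=\frac\gamma{8Q},\qquad\Theta(z)=\begin{pmatrix}1&\epsilon z^T\\\epsilon z&K\end{pmatrix},
$$

and let $X_c=\Theta(z_c)$ and $\Lambda=\operatorname{diag}(1,K^{-1/2})$. For $z=z(y)$ we have

$$
\epsilon^2z^TK^{-1}z=\epsilon^2(\|b\|^2+\alpha\|z\|^2)\le10Q^2p\,\epsilon^2\le1/4 .
$$

So $\Lambda\Theta(z)\Lambda$ has all its eigenvalues in $[1/2,3/2]$. In particular $X_c^{-1}\succeq\frac23\Lambda^2\succeq\frac23\alpha I$.

Let $Z_c$ be the symmetric matrix whose lower block is the entrywise sign of $K$, and whose first row is 0 at the slacks of class $c$ and 1 elsewhere. Define $S_c=X_c^{-1}-\gamma Z_c$. This is positive definite, because $\gamma\|Z_c\|_2\le\alpha/2$. Since $Z_c$ is a subgradient of $\|\cdot\|_1$ at $X_c$, we have $\hat\Omega_c=X_c$, and

$$
\frac{h_c(M)}n=\min_{\Omega\succ0}\Big[B(\Omega,X_c)+\gamma\{\|\Omega\|_1-\operatorname{tr}(Z_c\Omega)\}+\lambda\|\Omega-M\|_F^2\Big]. \tag{15}
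$$

All three terms are nonnegative.

*Splittable instances.* Take $M_q=\Theta\{z(y^q)\}$, with the $y^q$ of Lemma 4. If $y^q$ solves system $c$, choose $\Omega=M_q$ in (15). The last two terms vanish. Since $B$ is invariant under congruence and $U\{z(y^q)-z_c\}=0$, (6) and (7) give

$$
B(M_q,X_c)\le2\|\Lambda(M_q-X_c)\Lambda\|_F^2=4\epsilon^2\alpha\|z(y^q)-z_c\|^2 .
$$

Hence $E^*\le36\,nCQ^2p\,\alpha\epsilon^2$.

*Other instances.* Put $\zeta=1/25$ and suppose $E^*\le n\zeta^2\epsilon^2$. Let $\epsilon y^q$ be the part of the first column of the optimal center $M_q$ indexed by $y$. For $c$ in cluster $q$, let $\Omega$ attain (15) at $M_q$. Write the first column of $\Omega$ below the diagonal as $\epsilon z$, with $z=(y,s^+,s^-)$. Each of the three terms in (15) is at most $\zeta^2\epsilon^2$.

By the first term and (5), all eigenvalues of $X_c^{-1}\Omega$ are within $2\zeta\epsilon$ of 1. As $\Lambda X_c\Lambda\preceq\frac32I$,

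$$
\epsilon\|Uz-b\|\le\epsilon\|K^{-1/2}(z-z_c)\|\le\|\Lambda(\Omega-X_c)\Lambda\|_2\le3\zeta\epsilon .
$$

The second term is at least $2\gamma\epsilon(\|s_c^+\|_1+\|s_c^-\|_1)$, so $\|s_c^+\|_1+\|s_c^-\|_1\le\zeta$. The third term gives $\|y-y^q\|\le\zeta$. Together,

$$
\|U_cy^q-b_c\|_\infty\le3\zeta+\zeta+2\zeta<1/4
$$

for every class, contradicting Lemma 4. So $E^*>n\epsilon^2/625$.

The two bounds differ by the factor $1/(22500\,CQ^2p\,\alpha)$. With $\alpha=(Cp)^{-\lceil r\rceil-2}$, this eventually exceeds any constant multiple of $(Cp)^r$.

It remains to reach the prescribed tuning parameters. Multiplying every $S_c$ by $a>0$, and the two tuning parameters by $a$ and $a^2$, leaves the PCEN excess of every partition unchanged. Choose

$$
n=\max\left\{p+1,\ \left\lceil\frac{\lambda_1^2}{\lambda_2\gamma^2}\right\rceil\right\},\qquad a=\frac{\lambda_1}{n\gamma},\qquad\lambda=\frac{n\lambda_2\gamma^2}{\lambda_1^2}\ge1 .
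$$

Then $(an\gamma,\,a^2n\lambda)=(\lambda_1,\lambda_2)$, and $n$ is polynomial in $Cp$. An algorithm with the stated ratio would therefore decide set splitting. ∎
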